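\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Exact Separation Rates of Private and Non-private Permutation dHSIC Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The permutation test based on the $d$-variable Hilbert--Schmidt independence criterion (dHSIC) and its differentially private version both use a plug-in statistic, which keeps the diagonals of the Gram matrices. For two random vectors, these diagonals are known not to affect the non-private separation rate. We ask what they cost for three or more vectors, and determine the exact $L_2$ separation rate of the optimally tuned Gaussian-kernel test over three Sobolev classes and across privacy levels. Let $s$ be the smoothness, $p$ the total dimension and $q$ the largest dimension of one vector. Over the class considered by \cite{Liu}, the non-private rate is the estimation rate $n^{-s/(2s+p)}$, even for three scalar variables. This is slower than the minimax rate $n^{-2s/(4s+p)}$ and contradicts the upper bound stated in that work. With bounded marginal densities, the test is minimax optimal if and only if $q\le p/2$. On the unit cube, it is optimal if and only if $q\le p/2+s$. When $q>3p/4+s$, even bandwidths chosen with knowledge of the true distribution fail. Finally, we give a diagonal-free permutation test that removes all of these losses, with the same computational cost and asymptotically the same privacy noise.
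\end{abstract}

\section{Introduction}

The Hilbert--Schmidt independence criterion \citep{Gretton} is a standard tool for testing whether two random vectors are independent, and its power is well understood. With Gaussian kernels and shrinking bandwidths, its unbiased estimator detects alternatives of Sobolev smoothness $s$ in dimension $p$ at the minimax $L_2$ rate $n^{-2s/(4s+p)}$ \citep{Albert}. Permutation calibration preserves this rate \citep{KBW}.

For joint independence of $d$ vectors, \cite{Pfister} introduced dHSIC and estimated it by a V-statistic, which is computable in quadratic time. \cite{Rindt} proved that the resulting permutation test is consistent for fixed kernels. Minimax optimality for general $d$ was obtained by \cite{LiYuan}, but for a different test, built on a studentized U-statistic.

Differential privacy makes the choice between the two statistics important. The square root of the V-statistic has small sensitivity, and \cite{KS} showed that adding noise to it gives better rates than adding noise to the U-statistic. For $d=2$, they also showed that the V-statistic attains the minimax rate under weak privacy constraints. \cite{Liu} extended their test to general $d$ under the name dpdHSIC. For $d\ge3$, their $L_2$ upper bound contains an additional term caused by the diagonals of the Gram matrices. They concluded that this term is harmless for vectors of balanced dimensions, and described a bias--privacy trade-off between the U- and V-statistics.

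These results leave open whether the diagonals really reduce power, and by how much. We are not aware of a lower bound for the permutation dHSIC test other than those that hold for all tests. In this paper, we answer the question with matching upper and lower bounds. The main results are the following.
\begin{itemize}
\item \textbf{Exact Separation Rates.} We determine the rate of the optimally tuned test, with or without privacy, over three nested classes. On the class of \cite{Liu}, the test does no better than the estimation rate, so their Theorem~4.3 does not hold as stated for $d\ge3$. If each marginal density is bounded, their additional term is correct and cannot be improved. On the unit cube, it is replaced by its square.

\item \textbf{Failure of Bandwidth Selection.} The diagonals add a term that is linear in the dependence and can have either sign. As a result, the power can tend to zero far above the minimax boundary. When one vector has sufficiently large dimension, a single sequence of alternatives above that boundary defeats all bandwidths at once.

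\item \textbf{Removal of the Bias--Privacy Trade-off.} We delete the diagonals, add a constant and take a square root. The resulting test uses the noise of dpdHSIC up to a factor $1+O(1/n)$, and its rate has no additional term on any of the three classes.
\end{itemize}

Section~\ref{sec_setup} describes the test and isolates its diagonal terms. Section~\ref{sec_rates} presents the separation rates, and Section~\ref{sec_fix} studies the diagonal-free test. Section~\ref{sec_disc} discusses the remaining questions. All proofs are in the Appendix.

\emph{Notations.} We write $[n]=\{1,\dots,n\}$. The parameters $\alpha,\beta,s,R,M,p_1,\dots,p_d$ introduced below are fixed, and constants $c,C$ and those in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on them. We write $Z=O_P(z)$ if $\Pb(|Z|>Cz)$ can be made arbitrarily small by choosing such a constant $C$. The $L_2$ norm and inner product for Lebesgue measure are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. The Sobolev seminorm is given by $|\psi|_s^2=(2\pi)^{-p}\int\|\omega\|^{2s}|\widehat\psi(\omega)|^2d\omega$.

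\section{Permutation dHSIC and Its Diagonal Terms}\label{sec_setup}

\subsection{The Test}

Let $X_1,\dots,X_n$ be i.i.d.\ copies of $X=(X^1,\dots,X^d)\in\R^p$, with $n\ge d+2$. The block $X^j$ occupies a set $I_j\subset[p]$ of $p_j$ coordinates, and $q=\max_jp_j$. For bandwidths $\lambda\in(0,1]^p$, let
\[
k^j(x,x')=\prod_{i\in I_j}\frac{1}{\sqrt{2\pi}\lambda_i}\exp\bigg\{-\frac{(x_i-x_i')^2}{2\lambda_i^2}\bigg\},\qquad K_j=k^j(x,x),\qquad K=\prod_{j=1}^dK_j .
\]
Note that $K_j\gtrsim1$. With $k^j_{ab}=k^j(X_a^j,X_b^j)$, the squared empirical dHSIC is
\[
V=\frac1{n^2}\sum_{a,b}\prod_jk^j_{ab}-\frac2n\sum_a\prod_j\bigg(\frac1n\sum_bk^j_{ab}\bigg)+\prod_j\bigg(\frac1{n^2}\sum_{a,b}k^j_{ab}\bigg).
\]
It is the squared distance between the kernel embeddings of the empirical distribution and of the product of its marginals.

Let $\pi$ consist of $d$ independent uniform permutations of $[n]$, one for each block. For a statistic $T$, write $T^\pi$ for its value on the permuted data. Suppose that replacing one record changes $T^\pi$ by at most $\Delta$, for every $\pi$. Draw independent copies $\pi_1,\dots,\pi_B$ of $\pi$, let $\pi_0$ be the identity, and set
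\begin{equation}\label{eq_test}
Y_b=T^{\pi_b}+\frac{2\Delta}{\xi}\zeta_b,\qquad \widehat p=\frac{1}{B+1}\bigg\{1+\sum_{b=1}^B\one(Y_b\ge Y_0)\bigg\},
\end{equation}
where the $\zeta_b$ are independent standard Laplace variables. Under joint independence, $\Pb(\widehat p\le x)\le x$ for all $x\in[0,1]$. The test $\one(\widehat p\le\alpha)$ is $(\epsilon,\delta)$-differentially private when $\xi=\epsilon+\log\{1/(1-\delta)\}$; see \cite{KS} and \citet[Lemma~3.1]{Liu}.

The dpdHSIC test takes $T=\sqrt V$ and $\Delta=2d\sqrt K/n$. We denote it by $\phi_\lambda$. We allow $\xi=\infty$, which gives the permutation test of \cite{Pfister}. Throughout, $\alpha,\beta>0$, $\alpha+\beta<1$ and $B\ge2/\alpha$. Both $B$ and $\xi$ may vary with $n$.

\subsection{Classes of Alternatives}

Let $f$ be the density of $X$, let $g=g_1\otimes\dots\otimes g_d$ be the product of its block marginals, and put $\psi=f-g$. For $s,R>0$ and $M>1$, define
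\begin{align*}
\cP_1(\rho)&=\{f:\ \|\psi\|_2\ge\rho,\ |\psi|_s\le R,\ \max(\|f\|_\infty,\|g\|_\infty)\le M\},\\
\cP_2(\rho)&=\{f\in\cP_1(\rho):\ \|g_j\|_\infty\le M\text{ for all }j\},\\
\cP_3(\rho)&=\{f\in\cP_1(\rho):\ f\text{ is supported on }[-1/2,1/2]^p\}.
\end{align*}
Then $\cP_1(\rho)\supset\cP_2(\rho)\supset\cP_3(\rho)$. The first class is that of \cite{Liu}. The second bounds each marginal separately, as in \cite{Albert}. The minimum separation of a test $\phi$ is
\[
\rho_t(\phi)=\inf\bigg\{\rho>0:\ \sup_{f\in\cP_t(\rho)}\E_f[1-\phi]\le\beta\bigg\},\qquad t=1,2,3.
\]

\subsection{The Diagonal Terms}

We use the scales
\[
\tau_j=\frac{K_j}{n},\qquad \tau=\max_j\tau_j,\qquad \sigma=\frac{\sqrt K}{n},\qquad \nu=\sigma+\frac{K}{n^{3/2}\xi}+\frac{K}{n^2\xi^2}.
\]
For $S\subset[d]$, define the off-diagonal averages
\begin{gather*}
y_a^j=\frac1{n-1}\sum_{b\ne a}k^j_{ab},\qquad u_j=\frac1n\sum_ay_a^j,\qquad u_S=\prod_{j\in S}u_j,\\
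L_S=\frac1n\sum_a\prod_{j\in S}y_a^j,\qquad A=\frac1{n(n-1)}\sum_{a\ne b}\prod_jk^j_{ab}.
\end{gather*}
The diagonal-free analogue of $V$ is $H=A-2L_{[d]}+u_{[d]}$. Since $n^{-1}\sum_bk^j_{ab}=\tau_j+(1-1/n)y_a^j$, expanding the products gives
\begin{equation}\label{eq_dec}
V=H+\frac{K-A}{n}+\sum_{S\subset[d]}c_S(u_S-2L_S),\qquad c_S=\Big(1-\frac1n\Big)^{|S|}\prod_{j\notin S}\tau_j-\one(S=[d]).
\end{equation}

Permutations do not change $u_S$, nor $L_S$ with $|S|\le1$. For $d=2$, the other terms of $V-H$ that vary with the permutation have coefficients $O(1/n)$. For $d=3$, however, \eqref{eq_dec} contains approximately $-2\tau_1L_{\{2,3\}}$. The difference between $L_{\{2,3\}}$ and its permutation mean is the sample covariance of the density estimates $y_a^2$ and $y_a^3$. Hence $V$ \emph{decreases} when $X^2$ and $X^3$ tend to lie in their high-density regions together. This effect is linear in $\psi$, whereas the signal in $H$ is quadratic.

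\section{Separation Rates and Minimax Optimality}\label{sec_rates}

\subsection{Exact Rates}

We begin with upper bounds for given bandwidths.

\begin{theorem}[Uniform Power of dpdHSIC]\label{th_upper}
Let $d\ge2$, $\lambda\in(0,1]^p$ and $\xi\in(0,\infty]$. For $t=2,3$, assume also that $\tau\le1$. Then
\[
\rho_t^2(\phi_\lambda)\lesssim\max_i\lambda_i^{2s}+\nu+
\begin{cases}K/n,&t=1,\\ \tau,&t=2,\\ \tau^2,&t=3.\end{cases}
\]
\end{theorem}

Our main result shows that all three bounds are sharp after optimization. The bandwidths range over
\[
\Lambda_n=\bigg\{\lambda\in(0,1]^p:\ n^2\prod_{i=1}^p\lambda_i\ge\log n\bigg\}.
\]
They may differ across coordinates. The constraint on their product only excludes choices with $\sigma\gtrsim(\log n)^{-1/2}$, for which the usual variance term no longer decays polynomially. Define
\begin{gather*}
r_{n,0}=\max\Big\{n^{-\frac{2s}{4s+p}},\ (n^{3/2}\xi)^{-\frac{s}{2s+p}},\ (n\xi)^{-\frac{2s}{2s+p}}\Big\},\\
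r_{n,1}=n^{-\frac{s}{2s+p}},\qquad r_{n,2}=n^{-\frac{s}{2s+q}},\qquad r_{n,3}=n^{-\frac{s}{s+q}}.
\end{gather*}

\begin{theorem}[Exact Separation Rates of dpdHSIC]\label{th_exact}
Let $d\ge3$ and $n\xi\to\infty$. Then, for $t=1,2,3$ and as $n\to\infty$,
\[
\inf_{\lambda\in\Lambda_n}\rho_t(\phi_\lambda)\asymp\max\{r_{n,0},r_{n,t}\}.
\]
The rate is attained by $\lambda_1=\dots=\lambda_p=\max\{r_{n,0},r_{n,t}\}^{1/s}$.
\end{theorem}

The non-private minimax rate is $n^{-2s/(4s+p)}$ on each class, by Theorem~\ref{th_fix} and Lemma~\ref{le_minimax}. Comparing exponents gives the following.

\begin{corollary}[Optimality of the Non-private Test]\label{cor}
Let $d\ge3$ and $\xi=\infty$. With the best bandwidths in $\Lambda_n$, the permutation dHSIC test is\\
(i) never minimax rate optimal over $\cP_1$;\\
(ii) minimax rate optimal over $\cP_2$ if and only if $q\le p/2$;\\
(iii) minimax rate optimal over $\cP_3$ if and only if $q\le p/2+s$.
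\end{corollary}

We make three comments. First, for $\tau\le1$, \citet[Theorem~4.3]{Liu} state over $\cP_1$ the bound that Theorem~\ref{th_upper} gives over $\cP_2$. For three scalar variables and large $\xi$, it would yield the rate $n^{-2s/(4s+3)}$, whereas the true rate is $n^{-s/(2s+3)}$. The reason is that a bound on the product $g$ does not bound its factors. One block can be so diffuse that its Gram matrix is dominated by the diagonal, while the others are concentrated. Under the additional assumption that defines $\cP_2$, their bound holds and gives the exact rate.

Second, the rate over $\cP_1$ simplifies to $\max\{n^{-s/(2s+p)},(n\xi)^{-2s/(2s+p)}\}$, because the middle term of $r_{n,0}$ is the geometric mean of these two. Thus dpdHSIC has no intermediate privacy regime on this class.

Third, unequal scales are not the only cause of the loss, since it persists on the unit cube. There, a smooth dependence of size $\rho$ adds order $\rho^2$ to $H$ and can subtract order $\tau\rho$ through the diagonals. This explains the term $\tau^2$ and the exponent $s/(s+q)$.

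\subsection{Bias and Bandwidth Selection}

In every suboptimal case of Corollary~\ref{cor}, the bandwidth that is optimal for the U-statistic makes the test asymptotically biased.

\begin{proposition}[Vanishing Power]\label{pr_zero}
Let $d\ge3$, $\xi=\infty$ and $\lambda_i=n^{-2/(4s+p)}$ for all $i$. Let $t\in\{1,2,3\}$ satisfy $n^{2s/(4s+p)}r_{n,t}\to\infty$. Then there are $c>0$ and, for large $n$, densities $f_n\in\cP_t(c\,r_{n,t})$ such that $\E_{f_n}[\phi_\lambda]\to0$.
\end{proposition}

The alternatives used for Theorem~\ref{th_exact} depend on the bandwidths, so one may hope to avoid them by tuning. The next theorem limits what tuning can achieve.

\begin{theorem}[Lower Bound for Oracle Bandwidths]\label{th_oracle}
Let $d\ge3$, $n\xi\to\infty$ and $\rho_n=o(\max\{r_{n,0},n^{-3s/(4s+2q)}\})$. For large $n$, there are $f_n\in\cP_3(\rho_n)$ such that
\[
\limsup_{n\to\infty}\ \sup_{\lambda\in\Lambda_n}\E_{f_n}[\phi_\lambda]\le\alpha.
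\]
\end{theorem}

The rate $n^{-3s/(4s+2q)}$ is slower than the minimax rate exactly when $q>3p/4+s$. In that case, neither selection of $\lambda\in\Lambda_n$ on an independent sample of any size nor a Bonferroni combination of a fixed number of bandwidths restores optimality. As an example, take $s=1$ and block dimensions $(q,1,1)$. The non-private test is then suboptimal over $\cP_1$ for all $q$, over $\cP_2$ for $q\ge3$, and over $\cP_3$ for $q\ge5$. With oracle bandwidths, it remains suboptimal for $q\ge11$.

The main difficulty in the lower bounds is that the permutation distribution has no single limit as $\lambda$ ranges over $\Lambda_n$. We avoid identifying its limits. Instead, we couple the alternative sample with a null sample and prove an anti-concentration bound for $V-V^\pi$. Together, these show that the two samples give nearly the same $p$-value.

\section{A Diagonal-free Private Test}\label{sec_fix}

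Deleting diagonals is a familiar way to reduce bias \citep{Song,LiYuan}. The obstacle under privacy is that the resulting statistic is not a squared norm. Adding noise directly to the U-statistic gives a term of order $K/(n\xi)$ in the bound on the squared separation \citep[Appendix~C]{Liu}, in place of $K/(n^{3/2}\xi)$. We use instead
\[
T_\circ=\bigg\{H+\frac{(d+2)K}{n}\bigg\}^{1/2},
\]
which is computed from the Gram matrices in $O(dn^2)$ operations.

\begin{proposition}[Sensitivity of the Diagonal-free Statistic]\label{pr_sen}
Let $d\ge2$. For every dataset, $-2dK/n\le V-H\le(d+1)K/n$, so $T_\circ$ is well defined. For every $\pi$, replacing one record changes $T_\circ^\pi$ by at most
\[
\Delta_\circ=\frac{2d\sqrt K}{n}\bigg(1+\frac{9d^2}{4n}\bigg)^{1/2}.
\]
\end{proposition}

Let $\phi^\circ_\lambda$ be the test \eqref{eq_test} with $T=T_\circ$ and $\Delta=\Delta_\circ$.

\begin{theorem}[Properties of the Diagonal-free Test]\label{th_fix}
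Let $d\ge2$, $\lambda\in(0,1]^p$ and $\xi\in(0,\infty]$.\\
(i) (Privacy and Validity) The test $\phi_\lambda^\circ$ has level $\alpha$ for every $n$. It is $(\epsilon,\delta)$-differentially private when $\xi=\epsilon+\log\{1/(1-\delta)\}$.\\
(ii) (Uniform Power) We have $\rho_1^2(\phi^\circ_\lambda)\lesssim\max_i\lambda_i^{2s}+\nu$. In particular, if $r_{n,0}\le1$, the bandwidths $\lambda_i=r_{n,0}^{1/s}$ give $\rho_t(\phi_\lambda^\circ)\lesssim r_{n,0}$ for $t=1,2,3$.
\end{theorem}

Hence the rate known for $d=2$ is available for every $d$ and all block dimensions, without splitting the sample or ordering the blocks. It equals the minimax rate $n^{-2s/(4s+p)}$ whenever $\xi\gtrsim n^{-(2s-p/2)/(4s+p)}$. By Theorem~\ref{th_exact}, the new test is never worse in rate than dpdHSIC for $d\ge3$, and it is strictly better whenever $r_{n,t}/r_{n,0}\to\infty$.

\section{Conclusion and Discussion}\label{sec_disc}

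For three or more vectors, the diagonals of the Gram matrices do not cancel under permutation, and they can cost the dHSIC test a polynomial factor in separation. We have determined this factor on three classes and shown that privacy does not require paying it.

Some questions remain. Theorem~\ref{th_oracle} is only a lower bound, and the exact oracle rate is open. Our lower bounds do not cover bandwidths outside $\Lambda_n$ or bandwidths computed from the test sample itself. Finally, we do not claim that $r_{n,0}$ is optimal among all private tests when a privacy term dominates. For two-sample testing, \cite{Kim} obtains private minimax rates with different intermediate regimes.

\newpage
\begin{appendices}

\section{Overview of Appendix}

Appendix~\ref{app_pre} states two anti-concentration results and constructs the alternatives. Appendix~\ref{app_proofs} proves the results of the main text. Appendix~\ref{app_lemmas} contains the moment bounds and the lemmas on loss of power used in those proofs.

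We write $k$ for the product Gaussian density with bandwidths $\lambda$, and $\theta=\langle\psi,k*\psi\rangle$ for the squared population dHSIC. A subscript $S$ on $f$, $g$ or $k$ denotes the marginal on the blocks in $S$. The index $J$ denotes a block with $\tau_J=\tau$. Since $K_j^2\le K_jK_J\lesssim K$ for $j\ne J$, we have
\begin{equation}\label{eq_scales}
1/n\lesssim\min(\sigma,\tau),\qquad \max(\sigma,\tau)\lesssim K/n,\qquad \tau_j\lesssim\sigma\quad(j\ne J).
\end{equation}

\section{Preliminaries}\label{app_pre}

\subsection{Anti-concentration}

Let $z_1,z_2,\dots$ be independent uniform signs. We use the following facts.
\begin{itemize}
\item[(F1)] If at least $m$ of the real numbers $v_a$ satisfy $|v_a|\ge c$, then $\sum_az_av_a$ lies in any given interval of length $c$ with probability $O(m^{-1/2})$ \citep{Erdos}.
\item[(F2)] Let $F$ be a multilinear polynomial of degree two with $\Var F(z)=1$. Suppose that, for each variable, the squared coefficients of the monomials containing it sum to at most $\iota$. Then
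\[
\sup_{y\in\R}\Pb(|F(z)-y|\le x)\le C(x^{1/2}+\iota^{1/16}).
\]
This combines \citet[Theorem~2.1]{MOO} with the Gaussian inequality of \cite{CW}.
\end{itemize}

\subsection{A Family of Alternatives}

Fix an even density $\gamma\in C^\infty(\R)$ that is supported on $[-1/2,1/2]$, is strictly decreasing on $[0,1/2]$, and satisfies $\|\gamma\|_\infty^p<M$. Let $\chi(x)=\int y^2\gamma(y)dy-x^2$. Choose coordinates $i'$ and $i''$ from two different blocks, neither of which is $J$. This is possible because $d\ge3$. For amplitudes $\mu,\eta\in[0,\mu_0]$ and frequencies $\omega_i\ge1$, define
\begin{equation}\label{eq_family}
g(x)=\prod_{i=1}^p\gamma(x_i),\qquad f(x)=g(x)\bigg\{1+\mu\,\chi(x_{i'})\chi(x_{i''})+\eta\prod_{i=1}^p\sin(\omega_ix_i)\bigg\}.
\end{equation}
Here $\mu_0$ is a sufficiently small constant, so that $0\le f\le M$. The product of the block marginals of $f$ is $g$. The two perturbations are orthogonal by parity, and $\inf_{\omega\ge1}\int\gamma^2(x)\sin^2(\omega x)dx>0$. Hence $\|\psi\|_2\asymp\mu+\eta$. Moreover,
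\begin{equation}\label{eq_theta}
\theta\lesssim\mu^2+\eta^2W^2,\qquad W=\prod_{i=1}^p\min\{1,(\lambda_i\omega_i)^{-1}\}.
\end{equation}
To see this, apply Plancherel's identity to the oscillating part, coordinate by coordinate. At frequencies above $\omega_i/2$, the Gaussian multiplier is at most $e^{-\lambda_i^2\omega_i^2/8}\lesssim(\lambda_i\omega_i)^{-2}$. At lower frequencies, $\gamma(x)\sin(\omega_ix)$ has energy $O(\omega_i^{-2})$, because $\gamma'\in L_2$. Since $\lambda_i\le1$, \eqref{eq_theta} follows.

We also stretch these densities. Let $h>0$, $\ell_i\ge\max(\lambda_i,h)$, $\ell_0=\prod_i\ell_i$ and $\omega_i=\ell_i/h$. Define
\[
f_\ell(x)=\ell_0^{-1}f(x_1/\ell_1,\dots,x_p/\ell_p),
\]
and define $\psi_\ell$ in the same way. Then
\begin{equation}\label{eq_norms}
\|\psi_\ell\|_2\asymp\ell_0^{-1/2}(\mu+\eta),\qquad |\psi_\ell|_s\lesssim\ell_0^{-1/2}\Big\{\mu(\min_i\ell_i)^{-s}+\eta h^{-s}\Big\}.
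\end{equation}
The second bound follows by differentiation for integer $s$, and by interpolation otherwise.

The power of $\phi_\lambda$ under $f_\ell$ equals that of $\phi_{\lambda'}$ under $f$, where $\lambda_i'=\lambda_i/\ell_i\le1$. Indeed, this change of variables multiplies both $V$ and $K$ by $\ell_0$, and so multiplies every $Y_b$ by $\sqrt{\ell_0}$. When we stretch, $J$ is determined by $\lambda'$, and $\sigma',\tau'$ denote the scales for $\lambda'$. In all cases, $W=\prod_i\min(1,h/\lambda_i)$.

\section{Technical Proofs}\label{app_proofs}

\subsection{Proof of Proposition~\ref{pr_sen}}

\begin{proof}
By homogeneity, we may rescale the kernels so that every $K_j=1$. For $y\in[0,1]^d$, let
\[
F(y)=\prod_j\Big(y_j+\frac{1-y_j}{n}\Big)-\prod_jy_j .
\]
Then $0\le F\le d/n$ and $|\partial_jF|\le(d-1)/n$. Identity \eqref{eq_dec} becomes
\[
V-H=\frac{1-A}{n}-\frac2n\sum_aF(y_a^1,\dots,y_a^d)+F(u_1,\dots,u_d),
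\]
which proves the first claim. In particular, $T_\circ^2=V+G$, where $G=H-V+(d+2)/n\ge1/n$.

Now change one entry $X_a^j$. Each of $A$ and $u_j$ changes by at most $2/n$, and the absolute change of $y_b^j$, averaged over $b$, is at most $2/n$. Thus $G$ changes by at most $\{2+6(d-1)\}/n^2\le6d/n^2$, and $\sqrt G$ changes by at most $3d/n^{3/2}$.

Let $\varphi^l$ be the feature map of $k^l$ and $\bar\varphi^l$ its sample mean. As in \citet[Proposition~3.1]{Liu}, the vector whose norm is $\sqrt V$ changes by
\[
\frac1n\{\varphi^j(x)-\varphi^j(x')\}\otimes\Big\{\bigotimes_{l\ne j}\varphi^l(X_a^l)-\bigotimes_{l\ne j}\bar\varphi^l\Big\}.
\]
Both factors in braces have norm at most $\sqrt2$, since the kernels take values in $[0,1]$. So $\sqrt V$ changes by at most $2/n$. As $T_\circ$ is the Euclidean norm of $(\sqrt V,\sqrt G)$, it changes by at most $\Delta_\circ/d$. Replacing a record changes at most $d$ entries of the permuted data.
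\end{proof}

\subsection{Proofs of Theorems~\ref{th_upper} and~\ref{th_fix}}

\begin{proof}
Theorem~\ref{th_fix}(i) follows from Proposition~\ref{pr_sen} and the properties of \eqref{eq_test}. For the power bounds, $B\ge2/\alpha$ and Markov's inequality give
\[
\Pb(\widehat p>\alpha)\le(2/\alpha)\Pb(Y_1\ge Y_0).
\]
It suffices to make the last probability at most $\alpha\beta/2$.

\textbf{Step 1 (Bounding the noise).} Let $T$ be $\sqrt V$ or $T_\circ$, and write $\pi=\pi_1$. Lemmas~\ref{le_perm} and~\ref{le_exp} give $H^\pi=O_P(\sigma)$ and $H\ge\theta/2-O_P(\sigma)$. By Proposition~\ref{pr_sen}, $(T^\pi)^2=O_P(K/n)$. Put $Z=2\Delta|\zeta_1-\zeta_0|/\xi$. On the event $Y_1\ge Y_0$,
\[
T^2-(T^\pi)^2\le2ZT^\pi+Z^2=O_P(\nu).
\]
Suppose that $T^2-(T^\pi)^2=H-H^\pi+O_P(E)$ for a deterministic $E$. Then the type II error is at most $\beta$ as soon as $\theta\ge C(\nu+E)$. Let $\bar\lambda=\max_i\lambda_i$. Restricting Plancherel's identity to frequencies of norm at most $1/\bar\lambda$ gives
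\[
\theta\ge e^{-1/2}(\|\psi\|_2^2-R^2\bar\lambda^{2s}).
\]
It is therefore enough that $\|\psi\|_2^2\ge C(\bar\lambda^{2s}+\nu+E)$.

\textbf{Step 2 (Bounding the diagonal terms).} For $T_\circ$, we can take $E=0$. With $\lambda_i=r^{1/s}$, we have $\nu\lesssim r^2$ for every $r\ge r_{n,0}$. This proves Theorem~\ref{th_fix}(ii).

For $\sqrt V$, Proposition~\ref{pr_sen} allows $E=K/n$, which proves the case $t=1$. Next, \eqref{eq_dec} gives
\begin{equation}\label{eq_diff}
V-V^\pi=H-H^\pi-\frac{A-A^\pi}{n}-2\sum_Sc_S(L_S-L_S^\pi).
\end{equation}
If $\tau\le1$, then $|c_S|\lesssim\tau$ for all $S$. For $t=2$, Lemma~\ref{le_L}(i) thus allows $E=\tau$. For $t=3$, we have
\[
|\langle f_S-g_S,k_S*g_S\rangle|\le M\|\psi\|_1\le M\|\psi\|_2 .
\]
Lemma~\ref{le_L}(ii) thus allows $E=\tau\|\psi\|_2+\tau n^{-1/2}+1/n$. The last two terms are $O(\tau^2+\sigma)$. The first is absorbed by $\|\psi\|_2^2$ when $\|\psi\|_2\ge C\tau$.
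\end{proof}

\subsection{Proof of Theorem~\ref{th_oracle}}

\begin{proof}
Let $r=\max\{r_{n,0},n^{-3s/(4s+2q)}\}$ and $h=r^{1/s}$. Take $f_n$ from \eqref{eq_family} with $\mu=0$, $\eta=C\rho_n$ and $\omega_i=1/h$. By \eqref{eq_norms} with all $\ell_i=1$, we have $f_n\in\cP_3(\rho_n)$ for large $n$. This density does not depend on $\lambda$.

Take any sequence $\lambda\in\Lambda_n$. Then $\sigma\to0$, $K\gtrsim Wh^{-p}$ and $n\tau\gtrsim Wh^{-q}$. Since $W\le1$,
\[
\nu+\frac{\tau}{\sqrt n}\gtrsim W\bigg\{\frac{h^{-p/2}}{n}+\frac{h^{-p}}{n^{3/2}\xi}+\frac{h^{-p}}{n^2\xi^2}+\frac{h^{-q}}{n^{3/2}}\bigg\}\ge Wr^2 .
\]
The last inequality holds because $r$ is the maximum of four rates, and the summand corresponding to the largest one equals $r^2$. As $\eta=o(r)$, Lemma~\ref{le_invisible} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th_exact}}\label{app_exact}

\begin{proof}
For large $n$, the stated bandwidths belong to $\Lambda_n$ and satisfy $\tau\le1$ when $t=2,3$. Substitution in Theorem~\ref{th_upper} gives the upper bound. The lower bound of order $r_{n,0}$ follows from Theorem~\ref{th_oracle}, since $\alpha<1-\beta$.

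Let $r=r_{n,t}$ and $h=r^{1/s}$. Suppose that the lower bound of order $r$ fails. Then, along a subsequence, there are $\lambda\in\Lambda_n$ and $\rho_n=o(r)$ such that $\phi_\lambda$ has power at least $1-\beta$ throughout $\cP_t(\rho_n)$. In each case below, we find members of this class with power at most $\alpha+o(1)$ along a further subsequence, which is a contradiction. Label the blocks so that $p_1=q$ and $1\in I_1$.

\textbf{Case 1 ($t=3$).} Take $\ell_i=1$, $\omega_i=1/h$ and $\eta=C\rho_n$. By \eqref{eq_norms}, the density \eqref{eq_family} lies in $\cP_3(\rho_n)$ for all $\mu\le\mu_0$ and large $n$. Also,
\[
\tau\gtrsim W/(nh^q)=Wr .
\]
Hence $\eta W=o(\min\{\tau,1\})$, and Lemma~\ref{le_both} applies.

\textbf{Case 2 ($t=1,2$, and $\sigma>r^2$ along a subsequence).} Take $\mu=0$, $\eta=C\rho_n$ and $\omega_i=1$, without stretching. The density lies in $\cP_3(\rho_n)\subset\cP_t(\rho_n)$. Since $\eta^2=o(\sigma)$, Lemma~\ref{le_invisible} applies.

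\textbf{Case 3 ($t=1,2$, and $\sigma\le r^2$ for large $n$).} For $i\ge2$, let $\ell_i=\max(\lambda_i,h)$ if $t=1$, and let $\ell_i=1$ if $t=2$. Choose $\ell_1$ so that $\ell_0=r^{-2}$. Then $\ell_1\ge1$. Take $\eta=C\rho_n/r$, which tends to zero. By \eqref{eq_norms},
\[
\|\psi_\ell\|_2\ge\rho_n,\qquad |\psi_\ell|_s\lesssim rh^{-s}(\mu+\eta)=\mu+\eta .
\]
Both $f_\ell$ and the product of its marginals are bounded by $Mr^2$. If $t=2$, all $\ell_i\ge1$, so each marginal is bounded by $M$. Hence $f_\ell\in\cP_t(\rho_n)$ for all $\mu\le\mu_0$ and large $n$.

For the rescaled bandwidths, $\sigma'=\sigma/r\le r\to0$. Moreover,
\[
\tau'\gtrsim\frac1n\prod_{i\in I_1}\frac{\ell_i}{\lambda_i}
=\frac{1}{nr^2\prod_{i\in I_1}\lambda_i\prod_{i\notin I_1}\ell_i}
\ge\begin{cases}W/(nr^2h^p),&t=1,\\ W/(nr^2h^q),&t=2.\end{cases}
\]
Both expressions on the right equal $W$. Therefore $\eta W=o(\min\{\tau',1\})$, and Lemma~\ref{le_both} applies to $\lambda'$.
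\end{proof}

\subsection{Proof of Proposition~\ref{pr_zero}}

\begin{proof}
With $r$ and $h$ as in Appendix~\ref{app_exact}, we have $\sigma=o(r^2)$ and $\lambda_i\le h$ for large $n$. Thus $W=1$. Use the constructions of Cases 1 and 3 with $\eta=0$. For $t=3$, we have $\tau\gtrsim r$. For $t=1,2$, we have $\tau'\gtrsim1$ and $\sigma'\to0$. In each case Lemma~\ref{le_mask} applies, and its choice of $\mu$ gives $\|\psi_\ell\|_2\gtrsim r$ by \eqref{eq_norms}.
\end{proof}

\section{Technical Lemmas}\label{app_lemmas}

\subsection{Lemmas on the Diagonal-free Statistic}

The statistic $H$ is linear in each of the $d$ kernels. We state the first two lemmas for signed kernels, so that they can also be applied to differences.

\begin{lemma}[Permutation Moments]\label{le_perm}
Let $(k^j_{ab})_{a\ne b}$, $j\in[d]$, be real symmetric arrays. Let $m_j$ be the average of $(k^j_{ab})^2$ and $w_j$ the average of $(y_a^j)^2$. Then $\E_\pi A^\pi=u_{[d]}$, $\E_\pi L_S^\pi=u_S$, and
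\[
\E_\pi(H^\pi)^2\lesssim n^{-2}\prod_jm_j,\qquad \Var_\pi(L_S^\pi)\lesssim n^{-1}\prod_{j\in S}w_j .
\]
For Gaussian kernels and $\|g\|_\infty\le M$, we have $H^\pi=O_P(\sigma)$.
\end{lemma}

\begin{proof}
The means follow from the independence of the $d$ permutations. In particular, $\E_\pi H^\pi=0$. Consider one permuted array and drop the index $j$. Then $u^2\le w\le m$. Counting index tuples gives $\E k_{12}^2=m$, $\E y_1^2=\E k_{12}y_1=w$, and
\begin{align*}
\E k_{12}k_{13}&=\frac{(n-1)w-m}{n-2}=w+O(m/n),\\
\E k_{12}k_{34}&=\frac{n(n-1)u^2-4(n-1)w+2m}{(n-2)(n-3)}=u^2-\frac{4(w-u^2)}n+O(m/n^2),\\
\E k_{12}y_3&=\frac{nu^2-2w}{n-2}=u^2-\frac{2(w-u^2)}n+O(w/n^2),\\
\E y_1y_2&=\frac{nu^2-w}{n-1}=u^2-\frac{w-u^2}n+O(w/n^2).
\end{align*}
Multiply these over $j$ and average over the possible overlaps of the row indices. With
\[
D=\prod_jw_j-u_{[d]}^2-\sum_j(w_j-u_j^2)\prod_{l\ne j}u_l^2,
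\]
we obtain, up to errors $O(n^{-2}\prod_jm_j)$,
\[
\E_\pi(A^\pi)^2=u_{[d]}^2+\frac{4D}n,\qquad \E_\pi A^\pi L_{[d]}^\pi=u_{[d]}^2+\frac{2D}n,\qquad \E_\pi(L_{[d]}^\pi)^2=u_{[d]}^2+\frac Dn .
\]
The terms in $D$ cancel in $\E_\pi(H^\pi)^2=\E_\pi(A^\pi-2L_{[d]}^\pi)^2-u_{[d]}^2$. The bound for $L_S^\pi$ uses only the formulas for $\E y_1^2$ and $\E y_1y_2$. For Gaussian kernels, $\prod_j\E m_j\le K\langle g,k*g\rangle\le MK$. Markov's inequality, applied to each $m_j$, gives the last claim.
\end{proof}

\begin{lemma}[Linear Expansion]\label{le_exp}
Let the records have law $P$ on a product of $d$ measurable spaces, let $Q=\bigotimes_jP_j$, and let the $k^j$ be bounded symmetric kernels. Put
\[
v(x)=\int\prod_jk^j(x^j,y^j)\,(P-Q)(dy),\qquad \theta=\int v\,d(P-Q),\qquad v_j(x^j)=\E_Q[v\mid X^j=x^j].
\]
Let $\IF$ be the function $2(v-\sum_jv_j)$, centered under $P$. For independent records $X_0,\dots,X_d$, let
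\[
\Gamma=\max\bigg\{\prod_j\E k^j(X_0^j,X_1^j)^2,\ \max_{b\in[d]^d}\E\prod_jk^j(X_0^j,X_{b_j}^j)^2\bigg\}.
\]
Then
\[
H=\theta+\frac1n\sum_a\IF(X_a)+O_P(\sqrt\Gamma/n).
\]
For Gaussian kernels and $\max(\|f\|_\infty,\|g\|_\infty)\le M$, we have $\Gamma\le MK$ and $\E\,\IF^2\lesssim\theta$. Hence $H=\theta+O_P(\sqrt{\theta/n}+\sigma)$.
\end{lemma}

\begin{proof}
Consider a U-statistic of fixed order whose kernel has second moment at most $\Gamma$. It differs from its mean plus its linear projection by $O(\sqrt\Gamma/n)$ in $L_2$ \citep{Hoeffding}. This applies to $A$.

The statistic $L_{[d]}$ averages $\prod_jk^j_{ab_j}$ over the tuples with all $b_j\ne a$. Tuples with a repeated $b_j$ form a fraction $O(1/n)$ of these. So $L_{[d]}$ is within $O(\sqrt\Gamma/n)$ in $L_2$ of a U-statistic of order $d+1$, and the same expansion applies.

For $u_{[d]}$, put $\Gamma_j=\E k^j(X_0^j,X_1^j)^2$. The mean, linear term and remainder of $u_j$ have orders $\sqrt{\Gamma_j}$, $\sqrt{\Gamma_j/n}$ and $\sqrt{\Gamma_j}/n$. Multiplying these expansions linearizes $u_{[d]}$ with error $O_P(\sqrt\Gamma/n)$. In $H=A-2L_{[d]}+u_{[d]}$, the constant terms sum to $\theta$ and the linear terms sum to $n^{-1}\sum_a\IF(X_a)$.

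For Gaussian kernels, use $(k^j)^2\le K_jk^j$ and integrate out $X_0$, under $g$ in the first term of $\Gamma$ and under $f$ in the second. This gives $\Gamma\le MK$. Finally, $v=k*\psi$ and $0\le\widehat k\le1$, so
\[
\E\,\IF^2\lesssim\int v^2(f+g)\le2M\|k*\psi\|_2^2\le2M\theta .\qedhere
\]
\end{proof}

\begin{lemma}[Moments of the Diagonal Terms]\label{le_L}
Consider Gaussian kernels.\\
(i) Suppose that $f\in\cP_3(0)$, or that $f\in\cP_2(0)$ and $\tau\le1$. Then $A$, $A^\pi$, $L_S$ and $L_S^\pi$ are $O_P(1)$.\\
(ii) Suppose that $f\in\cP_3(0)$ and $\tau_j\le1$ for all $j\in S$. Then
\[
L_S-L_S^\pi=\langle f_S-g_S,k_S*g_S\rangle+O_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
All four quantities are nonnegative. We have $\E A\le M$ and $\E u_j\le M$, which handles $A$ and, by Lemma~\ref{le_perm}, both permuted quantities. On the unit cube, $f_S\le M$. Integrating out $X_a$ then shows that each term $\prod_{j\in S}k^j_{ab_j}$ of $L_S$ has mean at most $M$. Hence, for $f\in\cP_3(0)$,
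\begin{equation}\label{eq_meanL}
\E L_S=\langle f_S,k_S*g_S\rangle+O(1/n)=O(1).
\end{equation}

Now suppose that $f\in\cP_2(0)$ and $K_j\le n$ for $j\in S$. A product of $e$ factors $k^j_{ab}$, with $j\in S$ and $a\ne b$, defines a multigraph on the row indices. Suppose that this graph is connected and has $m$ vertices. Bound the factors outside a spanning tree by $n$, and integrate out the leaves of the tree one at a time. The mean of the product is then at most $M^{m-1}n^{e-m+1}$. Summing over the $O(n^m)$ choices of indices gives $O(n^{e+1})$.

The terms of $L_S$ are stars with $e=|S|$, and their normalization has order $n^{-e-1}$. Thus $\E L_S\lesssim1$, which completes (i). In the same way, $\E w_j\lesssim1$ for $j\in S$. Only pairs of stars that share a vertex contribute to the variance, so
\[
\Var(L_S)\lesssim n^{-2|S|-2}\,n^{2|S|+1}=1/n .
\]
Applying this to $u_j=L_{\{j\}}$ gives $u_S=\langle g_S,k_S*g_S\rangle+O_P(n^{-1/2})$. Lemma~\ref{le_perm} gives $L_S^\pi=u_S+O_P(n^{-1/2})$. Together with \eqref{eq_meanL}, these estimates prove (ii).
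\end{proof}

\subsection{Lemmas on Loss of Power}

In Lemmas~\ref{le_mask}--\ref{le_both}, $d\ge3$, the densities are those in \eqref{eq_family}, and $\lambda\in(0,1]^p$ is any sequence with $\sigma\to0$. Put $\bar\tau=\min(\tau,1)$ and $S_J=[d]\setminus\{J\}$. By \eqref{eq_scales}, for large $n$,
\begin{equation}\label{eq_coef}
\tau/2\le c_{S_J}\le\tau,\qquad |c_S|\lesssim\tau\sigma\quad(S\subsetneq S_J),\qquad |c_S|\lesssim\sigma\quad(J\in S).
\end{equation}

We use the following observation twice. Suppose that $\widehat p\ge\widehat p\,'-o_P(1)$, where $\Pb(\widehat p\,'\le x)\le x$ for all $x\ge0$. Then $\limsup\Pb(\widehat p\le\alpha)\le\alpha$.

\begin{lemma}[Negative Drift]\label{le_mask}
Let $\mu=\mu_0\bar\tau$, and suppose that $\eta^2W^2+\sigma=o(\bar\tau^2)$. Then $\limsup\E_f[\phi_\lambda]\le\alpha$. If $\xi=\infty$, then $\E_f[\phi_\lambda]\to0$.
\end{lemma}

\begin{proof}
For $x\in[0,1]$, let $\gamma_x$ be the convolution of $\gamma$ with $N(0,x^2)$. Both $\gamma_x$ and $\chi$ are even and strictly decreasing on $[0,1/2]$. Their covariance under $\gamma$, which is $\int\chi\gamma_x\gamma$, is therefore positive. By continuity in $x$, this integral and $\int\gamma_x\gamma$ are bounded away from zero on $[0,1]$.

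Integrating out block $J$ removes the oscillating term in \eqref{eq_family}. Hence
\[
\langle f_{S_J}-g_{S_J},k_{S_J}*g_{S_J}\rangle\ge c\mu .
\]
Insert this in \eqref{eq_diff}. By Lemmas~\ref{le_perm}--\ref{le_L}, \eqref{eq_theta} and \eqref{eq_coef},
\[
V-V^\pi\le C(\mu^2+\eta^2W^2)-c\mu\tau+O_P(\sigma+\tau\sigma+\tau n^{-1/2}).
\]
For $\mu_0$ small enough, $C\mu^2\le c\mu\tau/2$. The term $\eta^2W^2$ and the random term are $o_P(\tau\bar\tau)$, because $1/n\lesssim\sigma=o(\bar\tau^2)$. Thus $\Pb(V\ge V^\pi)\to0$.

By Markov's inequality, the fraction of $b\in[B]$ with $V^{\pi_b}\le V$ is $o_P(1)$. If $\xi=\infty$, then $\widehat p\to1$ in probability. Otherwise, $\widehat p$ is at least the $p$-value computed from $\zeta_0,\dots,\zeta_B$ alone, minus $o_P(1)$.
\end{proof}

\begin{lemma}[Anti-concentration under the Null]\label{le_anti}
Let the data have density $g$, and put $\sigma_*=\sigma+\tau n^{-1/2}$. For every positive sequence $x_n\to0$,
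\[
\Pb(|V-V^\pi|\le x_n\sigma_*)\to0\qquad\text{and}\qquad\Pb(V\le x_nK/n)\to0 .
\]
\end{lemma}

\begin{proof}
By passing to subsequences, we may assume that $J$ is fixed, that $\lambda$ converges in $[0,1]^p$, and that $\tau n^{-1/2}/\sigma$ converges in $[0,\infty]$. Label the blocks so that $J\ne1$.

\textbf{Step 1 (Introducing signs).} We use random swaps, as in \cite{KBW}. For $a\le n/2$, exchange $X^1_{2a-1}$ and $X^1_{2a}$ when an independent sign $z_a$ equals $-1$. Let $V(z)$ be the resulting statistic. Swaps preserve the null law and the permutation distribution. Thus $(V(z),V^\pi)$ has the same law as $(V,V^\pi)$.

Let $\varphi$ and $\Phi$ be the feature maps of $k^1$ and $k^{-1}=\prod_{j\ne1}k^j$. Swaps leave the empirical marginals unchanged, so
\[
V(z)=\Big\|e_0+\sum_az_ae_a\Big\|^2,\qquad e_a=\frac1{2n}\{\varphi(X_{2a-1})-\varphi(X_{2a})\}\otimes\{\Phi(X_{2a-1})-\Phi(X_{2a})\},
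\]
where $e_0$ does not depend on $z$.

For distinct $a,b\ge1$, put $G_{ab}=4n^2\langle e_a,e_b\rangle$. This is the product of two independent double differences, one of $k^1$ and one of $k^{-1}$. The first has second moment $4\E\bar k^2$, where $\bar k$ is the doubly centered version of $k^1$. Since $g$ is bounded and $\E(k^1_{12})^2\asymp K_1$, we have $\E\bar k^2\ge cK_1-C$. If $K_1$ stays bounded, $k^1$ converges to a Gaussian kernel with positive bandwidths, whose doubly centered version is nonzero. In both cases, $\E\bar k^2\gtrsim K_1$. The same argument applies to $k^{-1}$. With the direct upper bounds, this gives
\begin{equation}\label{eq_G}
\E G_{ab}^2\asymp K,\qquad \E[G_{ab}^2\mid X_{2a-1},X_{2a}]\lesssim K,\qquad \E G_{ab}^4\lesssim K^3 .
\end{equation}

\textbf{Step 2 (The scale $\sigma$).} Take disjoint sets $N_1,N_2$ of $\lfloor n/4\rfloor$ pairs each. By \eqref{eq_G}, the variance of $\sum_{N_1\times N_2}G_{ab}^2$ and the mean of $\sum_{a\in N_1}(\sum_{b\in N_2}G_{ab}^2)^2$ are both
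\[
O(n^3K^2+n^2K^3)=o(n^4K^2).
\]
Thus $\sum_{N_1\times N_2}\langle e_a,e_b\rangle^2\ge c\sigma^2$ with probability tending to one. Also, the largest row or column sum of this array is $o_P(\sigma^2)$.

Condition on the data and on any sign outside $N_1\cup N_2$. We apply the decoupling argument of \cite{CTV}. Let $z'$ be an independent copy of $z$, and evaluate $V$ at the four combinations of $z$ or $z'$ on $N_1$ and on $N_2$. Two applications of the Cauchy--Schwarz inequality, followed by taking the alternating sum of the four values, give for every $y$
\[
\Pb_z(|V(z)-y|\le x_n\sigma)^4\le\Pb_{z,z'}\bigg(\Big|2\sum_{N_1\times N_2}\langle e_a,e_b\rangle(z_a-z_a')(z_b-z_b')\Big|\le4x_n\sigma\bigg).
\]
By (F2), the right side tends to zero in probability. Taking $y=V^\pi$ proves the first claim when $\tau n^{-1/2}=O(\sigma)$. Taking $y=0$ proves the second claim when $K$ is bounded.

\textbf{Step 3 (The size of $V$).} Suppose that $K\to\infty$. Given the data,
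\[
\Pb_z(V(z)\le y)^2\le\Pb_{z,z'}\Big(\Big\|\sum_a(z_a-z_a')e_a\Big\|^2\le4y\Big).
\]
The off-diagonal part of this squared norm is $O_P(\sigma)=o_P(K/n)$ by \eqref{eq_G}. Since all bandwidths are at most one,
\[
\|e_a\|^2\ge\frac K{n^2}\Big(1-e^{-\|X^1_{2a-1}-X^1_{2a}\|^2/2}\Big)\Big(1-e^{-\|X^2_{2a-1}-X^2_{2a}\|^2/2}\Big).
\]
By the law of large numbers, the diagonal part exceeds $cK/n$ with probability tending to one. This proves the second claim.

\textbf{Step 4 (The scale $\tau n^{-1/2}$).} Suppose that $\sigma=o(\tau n^{-1/2})$. Put
\[
\widehat g_a^j=\frac1n\sum_bk^j_{ab},\qquad \Xi=\frac1n\sum_a\prod_{j\ne J}\widehat g_a^j .
\]
The terms with $J\notin S$ in \eqref{eq_diff} sum to $-2\tau(\Xi-\Xi^\pi)$. All other terms are $O_P(\sigma)$ by \eqref{eq_coef} and Lemmas~\ref{le_perm}--\ref{le_L}.

Under the swaps of Step 1, $\Xi(z)$ is a constant plus $(2n)^{-1}\sum_az_av_a$, where
\[
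v_a=(\widehat g^1_{2a-1}-\widehat g^1_{2a})\bigg(\prod_{j\ne1,J}\widehat g^j_{2a-1}-\prod_{j\ne1,J}\widehat g^j_{2a}\bigg).
\]
For $j\ne J$, we have $\tau_j\to0$, so $\widehat g_a^j-(k^j*g_j)(X_a^j)\to0$ in $L_2$. The functions $k^j*g_j$ converge uniformly, and their limits are positive and nonconstant on the open cube. The product over $j\ne1,J$ is nonempty because $d\ge3$. Hence $v_a$ is within $o_P(1)$ of a variable $v_a^\infty$, where the $v_a^\infty$ are i.i.d.\ and not almost surely zero.

By exchangeability, Markov's inequality and the law of large numbers, at least $cn$ of the $|v_a|$ exceed $c$ with probability tending to one. Fact (F1) then gives $\Pb(|\Xi-\Xi^\pi|\le x_n'n^{-1/2})\to0$ for every $x_n'\to0$. This completes the proof of the first claim.
\end{proof}

\begin{lemma}[Undetected Oscillations]\label{le_invisible}
Let $\mu=0$ and $\eta\to0$, and suppose that $\eta^2W^2=o(\nu+\tau n^{-1/2})$. Then $\limsup\E_f[\phi_\lambda]\le\alpha$.
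\end{lemma}

\begin{proof}
\textbf{Step 1 (Coupling with the null).} Draw $X'$ from $g$. With probability $1-\eta$, set $X=X'$. Otherwise, keep the blocks other than $J$ and redraw block $J$ from the conditional density $g_J(x^J)\{1+\prod_i\sin(\omega_ix_i)\}$. Then $X$ has density $f$. Do this independently for all records, and use the same permutations and noise for both samples. In this proof, primes denote statistics of the null sample.

Regard $(X^J,X'^J)$ as a single block, with kernel
\[
k^\Delta\big((x,x'),(y,y')\big)=k^J(x,y)-k^J(x',y').
\]
The law of the enlarged record is at most twice the product of its block marginals. The kernel $k^\Delta$ vanishes unless one of the two records was redrawn, so $\E|k^\Delta|\lesssim\eta$ and $\E(k^\Delta)^2\lesssim\eta K_J$. With $k^\Delta$ in place of $k^J$, we therefore have $\Gamma\lesssim\eta K$ in Lemma~\ref{le_exp}.

The quantities $H$, $\theta$ and $\IF$ are linear in the $J$th kernel, and $\theta$ and $\IF$ vanish for the null sample. Lemmas~\ref{le_perm} and~\ref{le_exp} thus give
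\[
H-H'=\theta+O_P(\sqrt{\theta/n}+\sqrt\eta\,\sigma),\qquad H^\pi-H'^\pi=O_P(\sqrt\eta\,\sigma).
\]
In \eqref{eq_dec}, the terms with $J\notin S$ are identical for the two samples. The differences in $A$, $L_S$ and $u_S$ are $O_P(\eta)$. For the original order, this follows from the domination by a product law and the bound on $\E|k^\Delta|$. For the permuted order, apply the mean formulas of Lemma~\ref{le_perm} to $|k^\Delta|$. By \eqref{eq_coef}, these differences contribute $O_P(\eta\sigma)$. Using \eqref{eq_theta}, we conclude that
\begin{equation}\label{eq_close}
|V-V'|+|V^\pi-V'^\pi|=o_P(\nu+\tau n^{-1/2}).
\end{equation}

\textbf{Step 2 (Comparing the $p$-values).} Let $\kappa=2\Delta/\xi$ and $N=\sqrt{K/n}$. Then
\[
\nu+\tau n^{-1/2}\asymp\sigma_*+\kappa N+\kappa^2,\qquad \sigma_*\lesssim N^2 .
\]
The variables $V'$ and $V'^\pi$ have the same law. They are $O_P(N^2)$, and Lemma~\ref{le_anti} bounds them below in probability at the same order. We use
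\[
|\sqrt x-\sqrt{x'}|\le\min\big\{|x-x'|/\sqrt{x'},\ |x-x'|^{1/2}\big\},
\]
taking the first bound when $\kappa\le N$ and the second otherwise. With $D=Y_1-Y_0$ and $D'=Y_1'-Y_0'$, \eqref{eq_close} gives
\[
D-D'=o_P(\sigma_*/N+\kappa).
\]

We claim that $\Pb\{|D'|\le x_n(\sigma_*/N+\kappa)\}\to0$ for every $x_n\to0$. Along subsequences with $\sigma_*/N=O(\kappa)$, this holds because $\kappa\zeta_1$ has density at most $1/(2\kappa)$. Along subsequences with $\kappa=o(\sigma_*/N)$, it follows from Lemma~\ref{le_anti} and
\[
|D'|\ge\frac{|V'-V'^\pi|}{\sqrt{V'}+\sqrt{V'^\pi}}-O_P(\kappa).
\]
Hence $D$ and $D'$ have the same sign with probability tending to one. By symmetry in $b\in[B]$, we obtain $\E|\widehat p-\widehat p\,'|\to0$. Since $\widehat p\,'$ is a valid $p$-value, the lemma follows.
\end{proof}

\begin{lemma}[Combining the Two Mechanisms]\label{le_both}
Suppose that $\eta\to0$ and $\eta W=o(\bar\tau)$. Along a subsequence, there are $\mu\in[0,\mu_0]$ for which $\limsup\E_f[\phi_\lambda]\le\alpha$.
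\end{lemma}

\begin{proof}
Along a subsequence, either $\sigma=o(\bar\tau^2)$ or $\bar\tau^2=O(\sigma)$. In the first case, apply Lemma~\ref{le_mask}. In the second, $\eta^2W^2=o(\sigma)$, so Lemma~\ref{le_invisible} applies.
\end{proof}

\subsection{The Minimax Lower Bound}

The last lemma is the standard random-sign argument of Ingster, used for independence testing by \cite{Albert} and \cite{LiYuan}. We include it to confirm that it applies to the smallest of our classes.

\begin{lemma}\label{le_minimax}
For $d\ge2$, every level-$\alpha$ test $\phi$ of joint independence satisfies $\rho_3(\phi)\gtrsim n^{-2s/(4s+p)}$.
\end{lemma}

\begin{proof}
Divide the unit cube into cubes of side $h\asymp n^{-2/(4s+p)}$, with centers $y$. Fix a nonzero smooth odd function $b$ supported in $(-1/2,1/2)$. For signs $z_y$ and $\eta=ch^s$, define on the unit cube
\[
f_z(x)=1+\eta\sum_yz_y\prod_{i=1}^pb\{(x_i-y_i)/h\}.
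\]
The block marginals are uniform and $\|\psi\|_2\asymp\eta$. Disjointness of the supports and interpolation give $|\psi|_s\lesssim c$. Thus $f_z\in\cP_3(c'h^s)$ for small $c$.

Under the uniform distribution, the likelihood ratio of the mixture over $z$ has second moment
\[
\E\Big(1+\|b\|_2^{2p}\eta^2h^p\sum_yz_yz_y'\Big)^n\le\exp(Cn^2\eta^4h^p)\le\exp(C'c^4).
\]
For small $c$, the total variation distance between the mixture and the null is less than $1-\alpha-\beta$. So some $f_z$ has type II error greater than $\beta$.
\end{proof}

\end{appendices}
\end{document}
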